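# A Square-Root Barrier for Learning the Graph in Sliced Unbalanced Sobolev Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced Sobolev transport (UST) compares measures of different mass on a rooted graph by a closed-form formula. In applications, the graph is built on the supports and the formula is averaged over roots. Le et al. (2023) left open how to learn the best graph from data. We determine, up to a factor $n^{o(1)}$, how well the best graph on $n$ supports approximates unbalanced optimal transport in the worst case. We allow arbitrary edges, arbitrary edge lengths that do not shorten distances, and an arbitrary distribution on $k$ roots. The optimal ratio for $1$-order UST is then $(n/k+\sqrt n)\,n^{o(1)}$. Hence slicing stops helping at about $\sqrt n$ roots, whereas averaging over unrelated trees achieves $O(\log n)$. The lower bound holds for supports in the plane, and the matching construction works in every metric space. With uniformly distributed roots, the optimal ratio is $\Theta(n)$.

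## 1 INTRODUCTION

Optimal transport (OT) has a closed form when the ground metric is a tree, and averaging over trees gives fast, negative definite distances (Le et al., 2019; Le and Nguyen, 2021). The accuracy of this approach is well understood. On any $n$ supports, a suitable distribution of trees approximates the $1$-Wasserstein distance within a factor $O(\log n)$ (Charikar, 2002; Fakcharoenphol et al., 2004).

Sobolev transport (Le et al., 2022) and its unbalanced version (Le et al., 2023) replace the trees by one graph and average over its root. In their experiments, the nodes are the clustered supports and the edges are random. Le et al. (2023, §B.2) ask for an optimal graph to be learned from the data instead.

We study how much such learning can achieve. Each root contributes its shortest-path tree, and the shortest-path trees of one graph constrain each other. Results on tree embeddings give a lower bound $\Omega(n/k+\log n)$ for $k$ roots, and a minimum spanning tree gives an upper bound $O(n)$. We know of no better bounds in earlier work. Our contributions are the following:

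- We give $n$ points in the plane on which *every* graph and *every* root distribution lose a factor $\Omega(\sqrt n)$. Uniform roots can be forced to lose $\Omega(n)$.
- For every $n$-point metric space and $k\le\sqrt n$, we construct a graph on the supports with $k$ roots and ratio $(n/k)\,n^{o(1)}$. Thus the exponent is determined for every number of roots.
- We show that nodes outside the supports remove the barrier, but only in large numbers. Polynomially many give ratio $O(\log n)$, while $s$ of them still leave $\Omega(\sqrt{n/(s+1)})$.

The setting is described in §2. We state the lower bound in §3, present the construction in §4, and conclude in §5. All proofs are in Appendix A.

## 2 PRELIMINARIES

Let $(X,d)$ be a metric space of $n$ supports, with closed balls $B(x,r)$. Fix $\Theta>0$. For nonnegative measures $\mu,\nu$ on $X$, the distance to be approximated is

$$\mathrm{KR}(\mu,\nu)\triangleq\sup\Big\{\int f\,\mathrm d(\mu-\nu):\ |f|\le\Theta,\ |f(x)-f(y)|\le d(x,y)\Big\}.$$

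Up to an additive term in the total masses, this is the dual form of entropy partial transport with constant weights (Le et al., 2023, Corollary 3.2). It depends only on $\min\{d,2\Theta\}$, so we assume $\operatorname{diam}X\le2\Theta$.

Let $\mathbb G=(V,E)$ be a connected graph with $V\supset X$, positive edge lengths $w_e$ and graph metric $d_{\mathbb G}$. We call $\mathbb G$ *admissible* if $d_{\mathbb G}\ge d$ on $X$. This includes all *physical* graphs, in which an edge is as long as the distance between its ends. Nodes outside $X$ are *auxiliary*. Unless stated otherwise, $V=X$.

As in Le et al. (2023), a *root* is a node $z$ from which the shortest path to every node is unique. These paths form a tree $T_z$. Let $\gamma_e$ be the set of nodes whose path from $z$ contains $e$. The $1$-order UST for the length measure is (Le et al., 2023, Corollary 4.6)

$$\mathrm{US}_z(\mu,\nu)=\sum_{e\in T_z}w_e\,|\mu(\gamma_e)-\nu(\gamma_e)|+\Theta\,|\mu(X)-\nu(X)|.$$

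For a distribution $\rho$ on roots, the *sliced UST* is $\mathrm{US}_\rho\triangleq\mathbb E_{z\sim\rho}\mathrm{US}_z$. It is an $\ell_1$ distance between feature vectors, hence negative definite. Its accuracy is governed by the *stretch*

$$D(\mathbb G,\rho)\triangleq\max_{x\ne y\in X}\frac{\mathbb E_{z\sim\rho}\,d_{T_z}(x,y)}{d(x,y)}.$$

Each $T_z$ is a subgraph of $\mathbb G$, so $d_{\mathbb G}\le D(\mathbb G,\rho)\,d$ on $X$.

**Lemma 2.1.** *Let $\mathbb G$ be admissible and $D=D(\mathbb G,\rho)$. Some pair of Dirac measures has $\mathrm{US}_\rho\ge D\cdot\mathrm{KR}>0$. If $V=X$, then all pairs of measures satisfy*
$$\mathrm{KR}\le \mathrm{US}_\rho\le(2D+1)\,\mathrm{KR}.$$

## 3 A LOWER BOUND FOR ALL GRAPHS

Our example consists of two polygons. We use the following form of the cycle bound of Rabinovich and Raz (1998); see also Gupta (2001).

**Lemma 3.1.** *Let a weighted tree contain the vertices of a regular $a$-gon, $a\ge 3$, and shorten none of their distances. Then it stretches some side by a factor of at least $a/7$.*

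For $3\le a\le n/2$, let $A$ be the vertex set of a regular $a$-gon with side $1$. Let $B$ be the vertex set of a regular $(n-a)$-gon of diameter $1/(2n)$, at distance $n^4$ from $A$. Put $X=A\cup B\subset\mathbb R^2$. Stretch is scale invariant, so $X$ can be rescaled to suit any $\Theta$.

Both polygons need many different trees. The polygon $A$ has too few roots to supply them to $B$. The polygon $B$ has many roots, but they are so close together that almost all of them induce the same tree on $A$.

**Proposition 3.2.** *Let $\mathbb G$ be admissible for $A\cup B$, with at most $s$ auxiliary nodes. Then*

*i) $D(\mathbb G,\rho)\ge\frac n{14}\max_z\rho(z)$;*

*ii) if $\rho(B)\ge\frac12$, then $D(\mathbb G,\rho)\ge\frac a{28(s+1)}$.*

**Theorem 3.3 (Lower bound).** *Let $1\le s+1\le n/9$. There are $n$ points in the plane such that every admissible graph with at most $s$ auxiliary nodes, and every distribution on $k$ roots, satisfy*
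$$D(\mathbb G,\rho)\ \ge\ \max\Big\{\frac n{14k},\ \frac1{112}\sqrt{\frac n{s+1}}\Big\}.$$

Taking $a=\lfloor n/2\rfloor$ and $s=0$ in Proposition 3.2 ii) gives the following.

**Corollary 3.4 (Uniform roots).** *For $n\ge6$, there are $n$ points in the plane on which every admissible graph with uniformly distributed roots has stretch at least $\lfloor n/2\rfloor/28$.*

This is optimal up to the constant, because a minimum spanning tree has stretch at most $n-1$.

## 4 A GRAPH THAT ATTAINS THE BOUND

In this section, we show that Theorem 3.3 has the right exponent for graphs on the supports.

**Theorem 4.1 (Upper bound).** *Let $1\le k\le\sqrt n$. Every $n$-point metric space has an admissible graph with $V=X$ and a distribution on at most $k$ roots such that*
$$D(\mathbb G,\rho)\le\frac nk\,\exp\Big(O\big(\sqrt{\log n\,\log\log n}\big)\Big).$$

Together with Lemma 2.1 and Theorem 3.3, this yields our main result.

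**Corollary 4.2.** *Optimize over admissible graphs on the supports and over distributions on at most $k$ roots. In the worst case over $n$-point metric spaces, the resulting ratio $\sup\mathrm{US}_\rho/\mathrm{KR}$ is $(n/k+\sqrt n)\,n^{o(1)}$, uniformly in $k$.*

With auxiliary nodes the problem is easy, since trees can be glued along their leaves.

**Proposition 4.3.** *Every $n$-point metric space has an admissible graph with $O(n^3)$ auxiliary nodes and a root distribution of stretch $O(\log n)$.*

To prove Theorem 4.1, we make supports act as auxiliary nodes. A sparsely populated ball is pulled out into a long path, which we call a *tower*, and its tip is used as an auxiliary node. The tower then lies on a cycle, so every shortest-path tree cuts it. We arrange that different roots cut it at different places.

We may assume that $k\ge2$ and that $n$ is large, since otherwise a minimum spanning tree suffices. For each *level* $\ell\in\mathbb Z$, put

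$$m=\big\lceil e^{\sqrt{\ln n\ln\ln n}}\big\rceil,\qquad N=\lceil n/k\rceil\ge k,\qquad r_\ell=m^\ell,\qquad H_\ell=100N\,r_{\ell+1}.$$

**Towers.** We go through the levels in decreasing order. A point $c$ is *eligible* at level $\ell$ if the ball $B(c,4r_\ell)$

- has at most $k$ points,
- meets no tower of a higher level, and
- contains a point $b$ with $r_\ell\le d(c,b)\le2r_\ell$.

Choose a maximal set of eligible points with pairwise distances greater than $r_{\ell+1}$. For each chosen $c$, split $(2r_\ell,4r_\ell]$ into $k$ equal half-open intervals. One of them contains no distance from $c$. Let $U$ be the ball around $c$ whose radius is the left end of that interval. We call $U$ a tower of level $\ell$, with *tip* $c$ and *base* $b$. Towers are pairwise disjoint, and

$$|U|\le k,\qquad B(c,2r_\ell)\subset U\subset B(c,4r_\ell),\qquad d(U,X\setminus U)\ge2r_\ell/k.\tag{1}$$

**Lemma 4.4 (The tree on a tower).** *Let $U$ have level $\ell$, and put $\tau=50H_{\ell+1}$. There is an admissible tree $S$ on $U$ with the following properties.*

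*i) The path from tip to base, called the spine, has length in $[\tau,2\tau]$. Each of its edges has length at least $\tau/k$. Every point of $U$ is within $9r_\ell$ of the spine in $S$.*

*ii) For $x,y\in U$ and $y'\notin U$, we have $d_S(x,y)\le\frac{3\tau}{r_\ell}d(x,y)$ and $d_S(x,b)\le\frac{3\tau}{r_\ell}d(x,y')$.*

**Components.** Let $\hat x$ be the base of the tower containing $x$, or $x$ itself if there is no such tower. Put $Y=\{\hat x:x\in X\}$. By (1),

$$d(\hat x,\hat y)\le9k\,d(x,y).\tag{2}$$

The *$\ell$-components* are the connected components of the graph on $Y$ that joins $\hat x$ and $\hat y$ whenever $d(x,y)\le r_\ell$. A component always comes with its level. It is *short* if its diameter is at most $H_\ell$, and *long* otherwise. Only long components need auxiliary nodes, and they provide the towers themselves.

**Lemma 4.5 (Supply of towers).** *Let $y$ lie in a long $\ell$-component. Then $B(y,H_\ell/2)$ contains at least $4N$ towers of level $\ell$ whose bases lie in the $(\ell+1)$-component of $y$.*

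**Hubs.** In each $(t+1)$-component, take the union of its long $t$-components. Choose a maximal subset of this union with pairwise distances greater than $4H_t$. The chosen points are the *hubs* of level $t$, and $Z_t$ is the set of all of them. Lemma 4.5 gives each hub a *stock* of $4N$ towers. Different hubs have disjoint stocks, so

$$\sum_t|Z_t|\le n/(4N)\le k.\tag{3}$$

A short $\ell$-component $C$ is *plain* if all its $(\ell-1)$-components are short, and *active* otherwise. For an active $C$ we use the following terms.

- Its *leaves* are obtained by taking, for each $y\in C$, the short component of highest level below $\ell$ that contains $y$. They partition $C$.
- A hub $u\in Z_t$ *belongs to* $C$ if $C$ is the lowest short component of level above $t$ that contains $u$.
- We also give $C$ one formal *top hub*, of level $\ell$.

A *hierarchy* arranges the leaves and hubs of every active $C$ in a tree rooted at its top hub. The parent of an item of level $t$ must be a hub of level $t+1$.

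For $\hat x\ne\hat y$, let $C$ be the lowest short component containing both points. If $C$ is plain, the *meeting level* $\lambda(x,y)$ is the level of $C$. If $C$ is active, it is the level of the lowest common ancestor of the leaves containing $\hat x$ and $\hat y$.

**Lemma 4.6 (Hierarchies).** *There are $k$ hierarchies, with meeting levels $\lambda_1,\dots,\lambda_k$, such that*

*i) in each of them, a hub $u\in Z_t$ is within $6H_t$ of its child hubs and of all points of its child leaves;*

*ii) in each of them, every base in the stock of $u\in Z_t$ lies in a leaf that descends from the parent of $u$;*

*iii) $\frac1k\sum_jH_{\lambda_j(x,y)}\le m^{O(1)}N\,d(x,y)$ whenever $\hat x\ne\hat y$.*

**One graph for all hierarchies.** Each hub in $Z_t$ receives $k$ *copies*, which are the tips of $k$ towers in its stock. The top hub of an active $\ell$-component receives $k$ further tips from the stock of one of that component's hubs of level $\ell-1$.

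**Lemma 4.7 (Realization).** *There is an admissible graph $\mathbb G_0$ on $Y$ and the copies, with roots $z_1,\dots,z_k$ that need not be distinct, with the following properties. Write $T^0_j$ for the shortest-path tree of $z_j$, and $h_j=d_{\mathbb G_0}(z_j,\cdot)$.*

*i) $d_{T_j^0}(\hat x,\hat y)\le40H_{\lambda_j(x,y)}$ whenever $\hat x\ne\hat y$.*

*ii) Let a tower of level $\ell$ have base $b$, and let its tip $c$ be the $i$-th copy of a hub. Then $d_{T^0_j}(c,b)\le40H_{\ell+1}$ for all $j$. The numbers $h_j(c)-h_j(b)$, for $j\ne i$, differ pairwise by at least $H_\ell/k$.*

The graph in Theorem 4.1 is the union of $\mathbb G_0$ and the trees from Lemma 4.4.

**Related work.** Yamada et al. (2022) fit tree weights to Wasserstein distances. Roy et al. (2026) evaluate shortest-path trees from random roots empirically. Bodwin (2019) studies which path systems can be the unique shortest paths of one graph.

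**• Relation with probabilistic tree embeddings.** When trees may be chosen separately, $O(n\log n)$ of them give stretch $O(\log n)$ (Charikar et al., 1998; Fakcharoenphol et al., 2004). This stretch is optimal (Bartal, 1996). For spanning trees of a given graph, see Abraham and Neiman (2012) and Hajiaghayi (2026). Theorem 3.3 shows that such guarantees are impossible for the shortest-path trees of one graph on the supports. Lemma 4.6 uses the bottom-up clustering of Alon et al. (1995), which is the source of our subpolynomial loss, and the exponential shifts of Miller et al. (2013).

**• Relation with Steiner point removal.** Auxiliary nodes can be removed from a single tree at constant cost (Gupta, 2001). By Theorem 3.3 and Proposition 4.3, removing them from the graph of a sliced UST can cost a factor $\Omega(\sqrt n/\log n)$.

## 5 CONCLUSION

Learning both the graph and the root distribution improves the worst-case ratio of sliced UST from order $n$ to $n^{1/2+o(1)}$, and no further. Our results concern $1$-order UST with the length measure on admissible graphs. The lower bound covers physical graphs. The upper bound uses non-physical edge lengths, as permitted by Le et al. (2023, Remark 4.7). We do not know whether physical graphs attain it, or whether the factor $n^{o(1)}$ can be removed.

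## A DETAILED PROOFS

### A.1 Proof of Lemma 2.1

We have $\mathrm{US}_z(\delta_x,\delta_y)=d_{T_z}(x,y)$ and $0<\mathrm{KR}(\delta_x,\delta_y)\le d(x,y)$ for $x\ne y$. This gives the first claim.

Now let $V=X$ and $\xi=\mu-\nu$. Direct each edge $e$ of $T_z$ away from $z$, from $e^-$ to $e^+$. Then
$$\int f\,\mathrm d\xi=f(z)\,\xi(X)+\sum_{e\in T_z}\big(f(e^+)-f(e^-)\big)\,\xi(\gamma_e),$$
so admissibility gives $\mathrm{KR}\le\mathrm{US}_z$.

Both distances are norms of $\xi$. By polarity, the unit ball of $\mathrm{KR}$ is the convex hull of the vectors $(\delta_x-\delta_y)/d(x,y)$ and $\pm\delta_x/\Theta$. On the former, $\mathrm{US}_\rho\le D$. On the latter, $\mathrm{US}_z=1+d_{\mathbb G}(z,x)/\Theta\le1+2D$. ∎

### A.2 Proof of Lemma 3.1

Let $R$ be the circumradius, and let $\sigma$ be the largest tree distance between the ends of a side. Choose three vertices that divide the polygon into arcs of at least $\lfloor a/3\rfloor$ sides each. Let $o$ be their median in the tree. Each arc has a side whose tree path contains $o$. Hence each arc has a vertex within tree distance $\sigma/2$ of $o$.

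Suppose these three vertices had pairwise cyclic distances below $\lfloor a/3\rfloor$. They would then lie in an interval of fewer than $\lfloor a/3\rfloor$ sides. This is impossible, because an interval meeting all three arcs contains one of them.

So two of them have cyclic distance at least $\lfloor a/3\rfloor\ge a/6$, and Euclidean distance at least $R$. Thus $\sigma\ge R$, while a side has length at most $2\pi R/a$. ∎

### A.3 Proofs of Proposition 3.2 and Theorem 3.3

Write $D=D(\mathbb G,\rho)$. Part i) follows by applying Lemma 3.1 to $B$ and the tree of the most likely root.

For ii), we may assume $D\le n$. For a root $z\in B$, let $g(z)$ be the last node common to the shortest paths from $z$ to all points of $A$.

• *Roots with $g(z)\in B$.* For such a root, the tree path of some side of $A$ passes through $g(z)$. It therefore has length at least $2n^4$. The expected sum of the tree lengths of the sides of $A$ is at most $aD$. So these roots have total probability at most $aD/(2n^4)\le1/4$.

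• *Roots with $g(z)\in A$.* Let $z,z'\in B$ be two such roots, with $g=g(z)$ and $g'=g(z')$. Then
$$d_{\mathbb G}(z,g')=d_{\mathbb G}(z,g)+d_{\mathbb G}(g,g'),\qquad d_{\mathbb G}(z',g)=d_{\mathbb G}(z',g')+d_{\mathbb G}(g,g').$$
Adding these and using the triangle inequality gives $d_{\mathbb G}(g,g')\le d_{\mathbb G}(z,z')\le D/(2n)<1$. Admissibility forces $g=g'$.

Thus $g(z)$ takes at most $s+1$ values outside $B$. One of these values is taken with probability at least $1/(4(s+1))$. By uniqueness of shortest paths, all roots with this value use the same paths from it to $A$. They therefore induce the same tree metric on $A$, and Lemma 3.1 gives ii).

For Theorem 3.3, take $a=\lceil\sqrt{n(s+1)}\rceil$. Then $3\le a\le n/2$ and $s\le a$. Part i) gives $D\ge n/(14k)$. If $\rho(B)\ge1/2$, the second bound follows from ii). Otherwise, one of the at most $2a$ nodes outside $B$ has probability at least $1/(4a)$. Then i) gives $D\ge n/(56a)\ge\frac1{112}\sqrt{n/(s+1)}$. ∎

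### A.4 Proof of Proposition 4.3

Fakcharoenphol et al. (2004) give a distribution on ultrametrics that dominate $d$ and have expected stretch $O(\log n)$ on every pair. By Carathéodory's theorem, $\binom n2+1$ of them suffice. Represent each by a rooted tree with leaf set $X$, fewer than $n$ internal nodes, and all leaves at equal depth. Gluing these trees along $X$ gives an admissible graph.

A path from the root of one tree must reach a leaf before it can leave that tree. So the unique shortest paths from this root to $X$ are those of its own tree. A small generic increase of the edge lengths preserves this and makes all other shortest paths unique. ∎

### A.5 Proof of Lemma 4.4

Put $r=r_\ell$ and $\phi(x)=\min\{d(c,x),r\}$, so that $\phi(c)=0$ and $\phi(b)=r$. Sort $U$ by $\phi$, and split it into layers at all gaps of size at least $r/(2k)$. The other gaps sum to at most $r/2$. So the gaps between layers sum to a number in $[r/2,r]$.

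Choose one point in each layer, with $c$ first and $b$ last. Join consecutive chosen points by an edge whose length is $2\tau/r$ times the gap between their layers. This length is at least $\tau/k\ge8r\ge\operatorname{diam}U$.

Within each layer, consider the graph joining points at distance at most $r/k$. Take a minimum spanning tree of each of its connected components. Such a tree has total length at most $r$ and stretch at most $k$. If it misses the chosen point of the layer, attach it to that point by one edge. All edges within layers have their $d$-length, which is at most $8r$. This proves i).

If $x,y$ lie in the same spanning tree, then $d_S(x,y)\le k\,d(x,y)$. Otherwise $d(x,y)\ge r/(2k)$ and $d_S(x,y)\le18r+(2\tau/r)\,d(x,y)$. Finally,
$$d_S(x,b)\le9r+(2\tau/r)(r-\phi(x)),\qquad d(x,y')\ge\max\{2r/k,\ r-\phi(x)\},$$
where the second bound comes from (1). Since $\tau/r\ge36k$, part ii) follows. ∎

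### A.6 Proof of Lemma 4.5

Put $r=r_\ell$ and $H=H_\ell=100mNr$.

**Step 1: contracting the larger towers.** Let $\mathcal F$ consist of the balls $B(c,5r_t)$, where $c$ is a tip of level $t>\ell$ and $r_t\le2kr$. Give a step from $x$ to $x'$ cost $0$ if both points lie in one ball of $\mathcal F$, and cost $d(x,x')$ otherwise. Let $\delta$ be the least total cost of a sequence of steps. We claim that
$$d\le2\delta+22kr.\tag{4}$$

Define $\delta_t$ in the same way, using only the balls of levels at most $t$. We show by induction that
$$d\le\alpha_t\delta_t+11r_t,\qquad \alpha_t=\Big(1+\frac{11}{m-11}\Big)^{t-\ell}.$$
This is trivial for $t=\ell$. An optimal sequence for $\delta_t$ may be assumed to use each ball of level $t$ for at most one free step. These steps have $d$-length at most $10r_t$, and they cut the sequence into segments.

The ends of an inner segment lie in different balls of level $t$, so they are at least $(m-10)r_t$ apart. By induction, the cost $\zeta$ of the segment satisfies $\alpha_{t-1}\zeta\ge(m-11)r_t$. The segment and the following free step thus cover a $d$-distance of at most $\alpha_{t-1}\zeta+11r_t\le\alpha_t\zeta$. The two outer segments and the first free step contribute an additive error of at most $22r_{t-1}+10r_t\le11r_t$. This completes the induction.

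At most $\ln n$ levels occur in $\mathcal F$, so $\alpha_t\le2$ throughout, and (4) follows.

**Step 2: separated points on a chain.** The $\ell$-component of $y$ contains a point $y'$ with $d(y,y')>H/2$. There is a chain in $X$ from $y$ to $y'$ in which every step has length at most $r$ or stays inside a tower. The chain is not contained in a tower, because a tower contains only one point of $Y$. So every tower that it meets is within $r$ of its complement.

By (1), the steps inside towers of levels above $\ell$ are therefore free. All other steps have length at most $8r$.

Let $f=\delta(y,\cdot)$, which is $1$-Lipschitz. By (4), $f(y')\ge H/5=20mNr$. For $v=1,\dots,5N$, let $p_v$ be the first point of the chain with $f(p_v)\ge4mrv$. Then $f(p_v)\le4mrv+8r$. Hence the points $p_v$ are pairwise more than $2mr$ apart.

We claim that $B(p_v,4r)$ meets no tower $U$ of a level $t>\ell$. Suppose that it does. Then $d(U,X\setminus U)\le4r$, whether or not $p_v\in U$. So $r_t\le2kr$ by (1). The step into $p_v$ is not free, and so has length at most $8r$. But then both its ends are within $4r_t+12r\le5r_t$ of the tip of $U$. This makes the step free, a contradiction.

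**Step 3: finding the towers.** The balls $B(p_v,4r)$ are disjoint. So at most $N$ of them have more than $k$ points. Consider any other $p_v$, and follow the chain backwards to the first point at distance at least $r$ from it.

- If the last step taken has length at most $r$, then $p_v$ is eligible at level $\ell$. By maximality, a tip of level $\ell$ lies within $mr$ of $p_v$.
- Otherwise this step lies in a tower of level at least $\ell$ that meets $B(p_v,r)$. By Step 2 its level is $\ell$, and its tip is within $5r$ of $p_v$.

We obtain at least $4N$ distinct towers. Each tip is within $r_{\ell+1}$ of the chain, so each base lies in the $(\ell+1)$-component of $y$. By (4), every point of these towers has distance from $y$ at most
$$2(H/5+8r)+22kr+mr+4r\le H/2.\qquad∎$$

### A.7 Proof of Lemma 4.6

**A random hierarchy.** For each $u\in Z_t$, independently, draw an exponential variable of rate $\beta_t=3\ln n/H_t$. Let the *shift* $E_u$ be the minimum of this variable and $H_t$. For $y$ in a long $t$-component, let $\pi_t(y)$ minimize $d(y,u)-E_u$ over the hubs $u\in Z_t$ in the $(t+1)$-component of $y$. Ties are broken by a fixed order.

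The choice of $Z_t$ gives $d(y,\pi_t(y))\le5H_t$. It also gives $\pi_t(y)=u$ whenever one of these hubs $u$ has $d(y,u)\le H_t$.

For two such points $y,y'$ in the same $(t+1)$-component,
$$\Pr[\pi_t(y)\ne\pi_t(y')]\le2\beta_t\,d(y,y')+n^{-2}.\tag{5}$$
Indeed, by (3), the probability that any shift is truncated is at most $n^{-2}$. Without truncation, different minimizers require the two smallest values of $d(y,u)-E_u$ to be within $2d(y,y')$ of each other. Condition on the minimizing hub and on all other shifts. By memorylessness, the gap then stochastically dominates an exponential variable of rate $\beta_t$. This argument is due to Miller et al. (2013).

Let $C$ be an active $\ell$-component. The *position* of a hub in $Z_t$ is the hub itself. If a leaf of level $t$ contains a base from the stock of some $u\in Z_t$, its position is $u$. There is at most one such $u$, since two of them would lie in one $(t+1)$-component within $2H_t$ of each other. Every other leaf takes one of its own points as its position.

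An item of level $t$ with position $p$ gets the top hub as its parent if $t+1=\ell$. Otherwise its parent is $\pi_{t+1}(p)$, which is a hub belonging to $C$. Part i) follows. Induction on $t$ also gives:

$(*)$ If $y$ lies in a leaf at or below an item of level $t<\ell$, then the position of that item is within $6H_t$ of $y$ and lies in the $(t+1)$-component of $y$.

For ii), let $b$ be a base in the stock of $u\in Z_t$. It lies in the $(t+1)$-component of $u$, so its leaf has level at most $t$. If that level is $t$, the leaf has position $u$, and hence the same parent as $u$. Otherwise, by $(*)$, the item of level $t-1$ at or above the leaf has a position within $6H_{t-1}+H_t/2\le H_t$ of $u$. Its parent is therefore $u$.

**Meeting levels.** Suppose $\hat x\neq\hat y$. Let $t_0=t_0(x,y)$ be the least level with $r_{t_0}\ge d(x,y)$. Let $C$, of level $\ell$, be the lowest short component containing $\hat x$ and $\hat y$. If $\ell\le t_0$, then $\lambda(x,y)\le t_0$.

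Otherwise, the two points share a long component at each level $t$ with $t_0\le t<\ell$. By $(*)$ and (2), their ancestors of level $t$ lie in one $(t+1)$-component and are at most $13H_t$ apart. By (5), given the shifts of levels at most $t$, these ancestors have different parents with probability at most $q\triangleq80\ln n/m$. Hence, for every $i\ge 0$,
$$\Pr\big[\lambda(x,y)>t_0+i\ \big|\ \text{shifts of levels}\le t_0\big]\le q^i.\tag{6}$$

Let $I$ be the least integer with $q^I\le1/(2k)$. Let $\mathcal E$ be the event that $\lambda\le t_0+I$ for all pairs. We claim that $\Pr[\mathcal E]\ge1/2$.

Fix $t$ and condition on the shifts of levels at most $t$. Every pair with $t_0=t<\ell$ defines an edge between its two ancestors in $Z_t$. Take a spanning forest of the resulting graph. Having a common ancestor of level at most $t+I$ is an equivalence relation on $Z_t$. So it suffices to check the at most $|Z_t|$ edges of this forest. By (6) and (3), $\mathcal E$ fails with probability at most $\sum_t|Z_t|\,q^I\le1/2$.

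**Sampling $k$ hierarchies.** Fix a pair, and put $W=H_\lambda/H_{t_0}$ and $K=3m(qm)^I$. On $\mathcal E$ we have $W\le m^I\le kK$, because $q^{-I}\le2km$. By (6),
$$\mathbb E[W\mid\mathcal E]\le1+2\sum_{i=0}^{I-1}q^im^{i+1}\le K.$$

Draw $k$ independent hierarchies, each conditioned on $\mathcal E$. The variables $W_j/(kK)$ lie in $[0,1]$, and their means sum to at most $1$. By Chernoff's bound, their sum exceeds $6\ln n$ with probability at most $2^{-6\ln n}\le n^{-4}$. So some outcome has $\frac1k\sum_jW_j\le6K\ln n$ for all pairs.

Finally, $H_{t_0}\le100Nm^2d(x,y)$. Since $I=O(\ln n/\ln m)$, we also have $K=3m(80\ln n)^I=m^{O(1)}$. This proves iii). ∎

### A.8 Proof of Lemma 4.7

We use the following criterion. Direct a spanning tree away from a node $z$. Suppose a function increases by exactly the edge length along each tree edge, and changes by strictly less than the edge length along every other edge. Then the tree consists of the unique shortest paths from $z$.

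Put $\theta_{ij}=((i+j)\bmod k)/(2k)\in[0,\frac12)$. Give the active components distinct numbers $\kappa_C\in[10,11]$.

By induction on $\ell$, we build for each short $\ell$-component $C$ a graph $\mathbb G_C$ with roots $z_j^C$, shortest-path trees $T_j^C$, and distance functions $h^C_j$. Its nodes are the points of $C$ and some copies within $H_\ell/2$ of $C$. In particular, any two of its nodes have $d$-distance at most $2H_\ell$. We maintain three properties:

(a) $h_j^C\le20H_\ell$.

(b) For $y\in C$, the value $h^C_j(y)$ does not depend on $j$.

(c) $h^C_j(z^C_i)=(1+\theta_{ij})\,\eta(C)$ for $i\ne j$. Here $\eta(C)$ is $0$, or it is $\kappa_{C'}H_{\ell'}$ for an active $\ell'$-component $C'$ used in building $\mathbb G_C$.

We start at a level so low that all components are single points. There $\mathbb G_C$ is one node and $\eta(C)=0$.

**• $C$ is plain.** Among its $(\ell-1)$-components, choose $A_0$ with the largest $\eta$. For every other one, $A$, and every $j$, join $z_j^{A_0}$ to $z_j^A$ by an edge of length $10H_\ell$. Identical edges are merged. Put $z^C_j=z_j^{A_0}$ and $\eta(C)=\eta(A_0)$. Let $T_j^C$ consist of the $j$-th trees of these components and the $j$-th new edges.

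If $\eta(A_0)=0$, the new edges are the same for all $j$, and there is nothing to check. Otherwise $\eta(A_0)>\eta(A)$. For $i\ne j$, depth in $T_j^C$ changes along the $i$-th edge to $A$ by
$$10H_\ell-(1+\theta_{ij})\big(\eta(A_0)-\eta(A)\big)\in(0,10H_\ell).$$
So the criterion applies, and (a)–(c) follow.

**• $C$ is active.** Write $\eta_t=\kappa_CH_t$ and put $\eta(C)=\eta_\ell$. Take the graphs of the leaves, together with the copies $u^1,\dots,u^k$ of every hub $u$ of $C$. Let $z^C_j$ be the $j$-th copy of the top hub.

The tree $T_j^C$ consists of the $j$-th trees of the leaves and the edges below. In the first three rows, the child has level $t$, and $v$ is its parent in the $j$-th hierarchy.

| Edge | Length |
|---|---|
| $v^j$ to $z_j^A$, for a child leaf $A$ | $\eta_{t+1}$ |
| $v^j$ to $u^j$, for a child hub $u$ | $\eta_{t+1}-\eta_t$ |
| $v^j$ to $u^i$, for a child hub $u$ and $i\ne j$ | $\eta_{t+1}+\theta_{ij}\eta_t$ |
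| $z_j^C$ to $z_i^C$, for $i\ne j$ | $(1+\theta_{ij})\eta_\ell$ |

Let $\mathbb G_C$ be the union of these $k$ trees. The last row is consistent because $\theta_{ij}=\theta_{ji}$.

Let $g_j$ be the depth in $T_j^C$ minus $\eta_\ell$. On the graph of a leaf $A$, we have $g_j=h_j^A$. For a hub $u$ of level $t\le\ell$,
$$g_j(u^j)=-\eta_t,\qquad g_j(u^i)=\theta_{ij}\eta_t\quad(i\ne j).\tag{7}$$

We check the criterion for $g_{j'}$. Consider an edge of $T_j^C$ from the first three rows, with $j\ne j'$. At its parent end, $g_{j'}\in[0,\eta_{t+1}/2]$. At its child end, $|g_{j'}|\le2\eta_t$. The change is less than $\eta_{t+1}-\eta_t$, and hence less than the edge length. Along a last-row edge not incident to $z^C_{j'}$, the change is at most $\eta_\ell/2$. Edges within the leaves are covered by induction. So the criterion applies, and (a)–(c) follow.

**Admissibility.** The new edges in the plain case, and the edges from copies of a top hub, are longer than $2H_\ell$. By Lemma 4.6 i), the ends of any other new edge have $d$-distance at most
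$$\tfrac12H_{t+1}+6H_{t+1}+\tfrac12H_t\le\eta_{t+1}-\eta_t.$$

**Conclusion.** At a high enough level, $Y$ is a single short component. Let $\mathbb G_0$ be its graph. By construction, $T_j^0$ contains every $T_j^C$. On $\mathbb G_C$, the difference $h_j-h_j^C$ is a constant that does not depend on $j$.

In $T_j^C$, all descendants of the $j$-th copy of a hub of level $t$ are within $20H_t$ of it. Together with (a), this proves i).

The first claim of ii) follows in the same way from Lemma 4.6 ii), or from (a) if $c$ is a copy of a top hub. For the second claim, the base $b$ lies in the active component of the hub. So (b) and (7) give
$$h_j(c)-h_j(b)=\theta_{ij}\eta_t+\text{const}\qquad(j\ne i),$$
where the hub's level $t$ is at least the tower's level. For fixed $i$, the numbers $\theta_{ij}$ are at least $1/(2k)$ apart. Since $\eta_t\ge10H_t$, the claim follows. ∎

### A.9 Proof of Theorem 4.1

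Let $\mathbb G$ be the union of $\mathbb G_0$ and the trees of all towers. It is admissible and has node set $X$.

If the tip of a tower is not a copy, its tree hangs from its base. Otherwise, the tree shares exactly its tip $c$ and its base $b$ with $\mathbb G_0$. By Lemmas 4.4 and 4.7, its spine is longer than $d_{\mathbb G_0}(c,b)$. So no shortest path between nodes of $\mathbb G_0$ uses a spine. In particular, a one-edge spine parallel to an edge of $\mathbb G_0$ may be discarded.

On such a spine, of length $\Lambda$, the shortest paths from $z_j$ through the two ends meet at distance
$$\tfrac12\big(\Lambda+h_j(b)-h_j(c)\big)\tag{8}$$
from the tip. Lengthen the spine edges generically, by at most $1\%$, so that this meeting point is never a node. Each $z_j$ is then a root of $\mathbb G$. Its tree consists of $T_j^0$ and the tower trees, with the edges containing the points (8) removed.

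Let $\rho$ be the law of $z_j$ for a uniform $j$, and put $\bar d=\mathbb E_{z\sim\rho}\,d_{T_z}$.

**Pairs in one tower.** Let $x,y$ lie in a tower of level $\ell$ with tree $S$. Put $L=d_S(x,y)$ and $\tau=50H_{\ell+1}$. If their path in $S$ is never cut, then $\bar d(x,y)=L$. Otherwise it contains a spine edge, so $L\ge\tau/k$.

By Lemma 4.7 ii), all but one of the points (8) are pairwise at least $H_\ell/(2k)$ apart. So the path is cut for at most $2+2kL/H_\ell$ values of $j$. For those values, $x$ and $y$ are joined through the tip, $T_j^0$ and the base, by a path of length at most $3\tau$. Hence
$$\bar d(x,y)\le L+3\tau\Big(\frac2k+\frac{2L}{H_\ell}\Big)\le(7+300m)\,d_S(x,y).\tag{9}$$
Since $\tau/r_\ell=5000m^2N$, Lemma 4.4 ii) gives $\bar d(x,y)=O(m^3N)\,d(x,y)$.

**Other pairs.** If $\hat x\ne\hat y$, then
$$\bar d(x,y)\le\bar d(x,\hat x)+\bar d(\hat x,\hat y)+\bar d(\hat y,y).$$
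By (9) and the second bound in Lemma 4.4 ii), the outer terms are $O(m^3N)\,d(x,y)$. By Lemmas 4.7 i) and 4.6 iii), the middle term is at most $m^{O(1)}N\,d(x,y)$.

Thus $D(\mathbb G,\rho)\le m^{O(1)}N$, which is the stated bound. ∎
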